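# A short proof of the self-calibration inequality for the pinball loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart and Christmann bounded the distance of a function from the conditional quantile by the square root of its excess pinball risk. We derive this inequality, with the same norm and constant and without boundedness assumptions, from a linear lower bound on the conditional risk and one application of Hölder's inequality. The smallness condition on the excess risk was misstated in the original theorem, which is false as printed. We obtain the condition that the original argument supports and show that it cannot be relaxed.

## 1 Introduction

Fix $\tau\in(0,1)$ and a distribution $\mathrm P$ on $X\times Y$, where $X$ is a measurable space and $Y\subset\mathbb R$ is closed. In quantile regression one looks for a measurable function $f^*:X\to\mathbb R$ with

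$$\mathrm P\big((-\infty,f^*(x)]\,|\,x\big)\ge\tau\qquad\text{and}\qquad \mathrm P\big([f^*(x),\infty)\,|\,x\big)\ge1-\tau. \tag{1}$$

Many estimators, among them SVMs, do so by means of the pinball loss $L_\tau(y,t):=\max\{\tau(y-t),(1-\tau)(t-y)\}$. We write $\mathcal R(f):=\mathbb E_{\mathrm P}L_\tau(y,f(x))$ for the risk of a measurable function $f$ and $\mathcal R^*$ for the infimum of all such risks. We assume $\mathcal R^*<\infty$, so that the excess risk $\mathcal E(f):=\mathcal R(f)-\mathcal R^*$ is defined. A *self-calibration inequality* turns a bound on $\mathcal E(f)$ into a bound on the distance from $f$ to $f^*$.

The main theorem of Steinwart and Christmann [5, Theorem 2.5] is such an inequality. Its proof computes the conditional risks and bounds their calibration function below by a Huber function. It then transforms this function by fractional powers, constructs a piecewise convex minorant of the result, and applies an extension of the comparison theory of [4] based on Fenchel–Legendre biconjugates.

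Shorter arguments are known in special situations. The conditional risks are now usually handled by Knight's identity [1]. When the conditional distributions satisfy a uniform growth condition, the excess risk dominates a Huber-type distance, see [2, Lemma 13]. When responses and predictions lie in $[-1,1]$, the Huber function dominates a parabola, and [6, Theorem 2.7] uses this to obtain a bound in a stronger norm. Neither result addresses the combination that makes [5] difficult: the error may be unbounded while the growth constant is controlled only on average.

Our goal is to prove the full result directly. We bound each conditional excess risk below by a *straight line*, with a slope chosen so that Hölder's inequality finishes the proof. No calibration function, Huber function or convex minorant is needed.

The integral formula we start from is a form of Knight's identity, see also [5, Proposition 3.2], and the linear bound is an instance of Young's inequality. Hölder's inequality is used with the same exponents in [5], and input-dependent weights occur in other excess risk bounds, for example in [3]. What appears to be new is the choice of slope in (9) below, which replaces the convexification.

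## 2 Main results

In the following, $\|\cdot\|_r$ is the (quasi-)norm of $L_r(\mathrm P_X)$, and exponents involving $p=\infty$ are read as limits. The assumption on $\mathrm P$ is that of [5, Definitions 2.1 and 2.2].

**Definition 2.1** *Let $p\in(0,\infty]$ and $\alpha>0$. We say that $\mathrm P$ has a $\tau$-quantile of $p$-average type $\alpha$ if there is a function $b:X\to(0,\infty)$ with $b^{-1}\in L_p(\mathrm P_X)$ such that, for $\mathrm P_X$-almost all $x$ and all $u\in[0,\alpha]$,*

$$\mathrm P\big((f^*(x),f^*(x)+u)\,|\,x\big)\ge b(x)u\qquad\text{and}\qquad \mathrm P\big((f^*(x)-u,f^*(x))\,|\,x\big)\ge b(x)u. \tag{2}$$

For such a distribution we use the abbreviations

$$q:=\frac p{p+1},\qquad B:=\|b^{-1}\|_p,\qquad s_0:=2^{-1/p}\alpha,\qquad T:=\Big(\frac{s_0^2}2\Big)^q=2^{-\frac{p+2}{p+1}}\alpha^{\frac{2p}{p+1}}.$$

**Theorem 2.2** *Assume that $\mathrm P$ has a $\tau$-quantile of $p$-average type $\alpha$. Then every measurable $f:X\to\mathbb R$ satisfies*

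$$\|f-f^*\|_q\le\frac s2+\frac{B\,\mathcal E(f)}s,\qquad 0<s\le s_0. \tag{3}$$

*In particular, if $(B\,\mathcal E(f))^q\le T$, then*

$$\|f-f^*\|_q\le\sqrt2\,\|b^{-1}\|_p^{1/2}\sqrt{\mathcal R(f)-\mathcal R^*}. \tag{4}$$

Inequality (4) is the conclusion of [5, Theorem 2.5], where the hypothesis is printed as $\mathcal E(f)\le T$. The argument given there shows $\hat\delta(\|f-f^*\|_q^q)\le(B\,\mathcal E(f))^q$ for a function $\hat\delta$ that is quadratic until it reaches the value $T$. It therefore yields (4) under precisely our hypothesis $(B\,\mathcal E(f))^q\le T$. The next example shows that this correction is necessary.

**Example 2.3** *Let $X$ be a single point and $\tau=1/2$. Let $\mathrm P$ be the mixture, with equal weights, of the uniform distribution on $[-1,1]$ and the point masses at $-2$ and $2$. Then $f^*=0$, and (2) holds with equality for $\alpha=1$ and $b=1/6$. For $f=2$ we have $\mathcal E(f)=1-3/4=1/4<T$ for every $p$. However, the two sides of (4) are $2$ and $\sqrt3$.*

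The printed hypothesis still gives a square root bound, at the price of a larger constant. Indeed, if $2B\,\mathcal E(f)>s_0^2$, then (3) with $s=s_0$ gives $\|f-f^*\|_q\le 2B\,\mathcal E(f)/s_0$. Hence every $f$ with $\mathcal E(f)\le T$ satisfies (4) with the right-hand side multiplied by $\max\{1,\sqrt{2BT}/s_0\}$.

Our last result, which is not needed for Theorem 2.2, shows that the short proof loses nothing in either the constant or the range of validity.

**Proposition 2.4** *For every $p\in(0,\infty]$, the second assertion of Theorem 2.2 becomes false if $\sqrt2$ is replaced by a smaller number or $T$ by a larger one, already for $\tau=1/2$ and $\alpha=1$.*

## 3 Proofs

***Proof of Theorem 2.2:*** We write $d:=|f-f^*|$ and

$$e(x):=\int_Y \big(L_\tau(y,f(x))-L_\tau(y,f^*(x))\big)\,d\mathrm P(y|x),$$

where the integrand is bounded in absolute value by $d(x)$.

Let us first fix an $x$ satisfying (2), put $\mathrm Q:=\mathrm P(\cdot\,|x)$, and omit $x$ from the notation. The slope of $L_\tau(y,\cdot)$ is $-\tau$ to the left of $y$ and $1-\tau$ to the right. If $f\ge f^*$, Fubini's theorem, (1) and (2) therefore give

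$$e=\int_0^d\Big(\mathrm Q\big((-\infty,f^*+u)\big)-\tau\Big)\,du\ \ge\ \int_0^d\mathrm Q\big((f^*,f^*+u)\big)\,du\ \ge\ \int_0^d b\min\{u,\alpha\}\,du. \tag{5}$$

If $f<f^*$, the first integrand is instead $\mathrm Q((f^*-u,\infty))-(1-\tau)\ge\mathrm Q((f^*-u,f^*))$, and the same lower bound follows. Thus $e\ge0$ almost surely and $\mathcal R(f)=\mathcal R(f^*)+\int e\,d\mathrm P_X$. Since $f$ is arbitrary, $\mathcal R(f^*)=\mathcal R^*$, and so

$$\mathcal E(f)=\int_X e\,d\mathrm P_X. \tag{6}$$

For any slope $w\in[0,\alpha b]$, the last integrand in (5) is at least $\min\{bu,w\}=w-(w-bu)_+$. Consequently,

$$e\ \ge\ wd-\int_0^\infty(w-bu)_+\,du\ =\ wd-\frac{w^2}{2b}. \tag{7}$$

To choose the slope, let $M$ be the power mean of the function $b^{-1}$ and its own norm,

$$M:=\Big(\frac{b^{-p}+B^p}2\Big)^{1/p},$$

with $M:=B$ if $p=\infty$. Then we have, almost surely,

$$\|M\|_p=B,\qquad M\ge 2^{-1/p}\,b^{-1},\qquad M^2\ge B\,b^{-1}. \tag{8}$$

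For $p<\infty$ these follow, in turn, by integrating $M^p$, by dropping $B^p$, and from the inequality between the arithmetic and geometric means. For $p=\infty$ they follow from $b^{-1}\le B$. Given $s\in(0,s_0]$, we now take

$$w:=s/M. \tag{9}$$

By (8) we have $w\le\alpha b$ and $w^2/b\le s^2/B$, so (7) yields $sd/M\le e+s^2/(2B)$. Since $1/q=1/p+1$, Hölder's inequality and (6) give

$$\|d\|_q\ \le\ \|M\|_p\,\|d/M\|_1\ \le\ \frac Bs\Big(\mathcal E(f)+\frac{s^2}{2B}\Big),$$

which is (3).

Finally, $(B\,\mathcal E(f))^q\le T$ means $\sqrt{2B\,\mathcal E(f)}\le s_0$. We thus obtain (4) by taking $s=\sqrt{2B\,\mathcal E(f)}$, or by letting $s\to0$ if $\mathcal E(f)=0$. ∎

***Proof of Proposition 2.4:*** Let $\tau=1/2$ and $\alpha=1$, so that $s_0\le1$. For $\beta\in(0,1/2]$ and $N>1$, let $\mathrm Q_{\beta,N}$ have density $\beta$ on $[-1,1]$ and mass $1/2-\beta$ at each of $\pm N$. Its median is $0$, and it satisfies (2) with $b=\beta$. For a prediction $t\in[0,N]$, both inequalities in (5) are equalities. Hence $e=\beta h(t)/2$, where $h(t):=t^2$ for $t\le1$ and $h(t):=2t-1$ for $t>1$.

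If $X$ is a single point, $\mathrm P=\mathrm Q_{\beta,N}$ and $f=s_0$, then $2B\,\mathcal E(f)=s_0^2$. The hypothesis is therefore satisfied and (4) is an equality, so $\sqrt2$ cannot be decreased.

Let us now consider $X=[0,1]$ with the uniform distribution and fix $\eta>0$. For large $N$ we put $f:=N$ on $[0,\eta N^{-q}]$ and $f:=s_0$ elsewhere. We further set $H:=h\circ f$ and $b:=cH^{q-1}$, where $c>0$ is so small that $b\le1/2$, and we define $\mathrm P(\cdot\,|x):=\mathrm Q_{b(x),N}$. Then

$$2\,\mathcal E(f)=c\,\|H\|_q^q\qquad\text{and}\qquad B=c^{-1}\|H^{1-q}\|_p=c^{-1}\|H\|_q^{1-q}.$$

With $\sigma:=s_0^q=2^{q-1}$ we find, as $N\to\infty$,

$$\big(2B\,\mathcal E(f)\big)^q=\int_X H^q\,d\mathrm P_X\to\sigma^2+2\sigma\eta,\qquad\text{whereas}\qquad\|f-f^*\|_q^{2q}\to(\sigma+\eta)^2.$$

Thus (4) fails for all large $N$, while $(B\,\mathcal E(f))^q\to2^{-q}(\sigma^2+2\sigma\eta)=T+\eta$. Since $\eta>0$ was arbitrary, $T$ cannot be increased. ∎

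## References

[1] K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. *Ann. Statist.*, 26:755–770, 1998.

[2] O. H. Madrid Padilla and S. Chatterjee. Risk bounds for quantile trend filtering. *Biometrika*, 109:751–768, 2022. Numbering as in arXiv:2007.07472.

[3] A. Mao, M. Mohri, and Y. Zhong. Enhanced $H$-consistency bounds. In *Algorithmic Learning Theory (ALT)*, 2025. arXiv:2407.13722.

[4] I. Steinwart. How to compare different loss functions and their risks. *Constr. Approx.*, 26:225–287, 2007.

[5] I. Steinwart and A. Christmann. How SVMs can estimate quantiles and the median. In *Advances in Neural Information Processing Systems 20*, pages 305–312, 2008.

[6] I. Steinwart and A. Christmann. Estimating conditional quantiles with the help of the pinball loss. *Bernoulli*, 17:211–225, 2011.
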